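\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\gothm}{\mathfrak{m}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\vecL}{\mathbb{L}}
\newcommand{\tD}{\mathrm{D}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\etal}{\textit{et al.}~}
\DeclareMathOperator{\Ad}{Ad}

\title{Equivariant Output Linearisation: A Midpoint Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many estimation problems have a state on a homogeneous space and an output that is equivariant under the same Lie group.
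For such problems, van Goor, Hamel and Mahony showed that the Equivariant Filter (EqF) admits an output matrix whose linearisation error, in normal coordinates, is of third order.
This paper gives a simpler proof of their result under the same hypotheses.
Seen from the midpoint between the true and predicted outputs, the linearisation error is an odd function with no linear term, and is therefore of third order.
No derivative has to be computed at the unknown state, and no Hessian or quadrature formula is needed.
An example on the sphere illustrates the argument and gives the error in closed form.
\end{abstract}

\section{Introduction}

Symmetry has guided the design of nonlinear observers for several decades.
Salcudean \cite{salcudean} used unit quaternions to build an observer for rigid body rotation, and Mahony \etal \cite{mahony} designed complementary filters on $\SO(3)$.
Bonnabel \etal \cite{bonnabel} gave a general theory of symmetry-preserving observers.
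Barrau and Bonnabel \cite{barrau} proved that the invariant error of a group affine system propagates linearly in logarithmic coordinates.

In \cite{eqf}, van Goor, Hamel and Mahony developed the Equivariant Filter (EqF) for systems on homogeneous spaces.
The main estimate of that work, stated there as Lemma 5.3, concerns an equivariant output expressed in normal coordinates.
It says that averaging the infinitesimal output action at the true and predicted outputs lowers the linearisation error from $O(|\varepsilon|^2)$ to $O(|\varepsilon|^3)$, where $\varepsilon$ is the state error.
The filter that uses this average is termed the EqF$^\star$.
Fornasier \etal \cite{fornasier} applied the estimate to inertial navigation, and it is quoted in recent work by Lunawat \etal \cite{lunawat} and Scheiber \etal \cite{scheiber}.
The only earlier proof known to us is the original one, which has four steps.
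It differentiates the output residual at zero error, differentiates it again in the radial direction at the unknown true error, expands the differential to express the Hessian through these two derivatives, and substitutes the result into a second-order expansion of the residual.
The last two steps amount to the error estimate for the trapezoidal rule.
Quoting that rule would shorten the text, but the argument would be the same.

In this paper, we prove the estimate by parity.
Exchanging the true and predicted outputs, and reversing the group motion between them, changes the sign of the linearisation error.
When both outputs are written in terms of their midpoint, this says that the error is an odd function.
Its quadratic term therefore vanishes without being calculated, and what remains is a first-order check that follows from the definition of the infinitesimal action.
The underlying principle is classical in numerical analysis, where it explains why symmetric integrators have even order \cite[\S II.3]{hairer}.
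Zanna \etal \cite{zanna} centred coordinates at a midpoint to obtain symmetric Lie group integrators.
Our contribution is the application of this principle to the EqF; the output matrix and the estimate itself are due to \cite{eqf}.

In \S\ref{sec:motivation}, the idea is introduced on the sphere.
Notation is fixed in \S\ref{sec:prelim}, and the problem is stated in \S\ref{sec:problem}.
The theorem and its proof are given in \S\ref{sec:main}.
We return to the sphere in \S\ref{sec:example} and conclude in \S\ref{sec:conclusion}.
Appendix \ref{sec:dynamics} derives the error dynamics of the EqF, which complete the linearised model but play no part in the proof.

\section{Motivating Example: Single Bearing Estimation}
\label{sec:motivation}

Consider the example of \cite{eqf}, in which a magnetometer returns $y = c_m \eta \in \R^3$ for an unknown direction $\eta \in \mathrm{S}^2$ and a known field strength $c_m > 0$.
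Write $\omega^\times$ for the matrix of $v \mapsto \omega \times v$.
Suppose that $y$ is related to its prediction $\hat{y}$ by $y = \exp(-\omega^\times) \hat{y}$, where $\omega$ is orthogonal to $\hat{y}$ and $\theta := |\omega| \in (0, \pi)$.

Let $z := \exp(-\omega^\times / 2) \hat{y}$ be the midpoint of the arc from $\hat{y}$ to $y$, and let $w := (z \times \omega) / \theta$, so that $|w| = c_m$.
Then
\begin{align*}
    y &= \cos(\theta/2) z + \sin(\theta/2) w, &
    \hat{y} &= \cos(\theta/2) z - \sin(\theta/2) w,
\end{align*}
and hence
\begin{align} \label{eq:sphere}
    y - \hat{y} - \tfrac{1}{2} (y + \hat{y}) \times \omega
    = \bigl( 2 \sin(\theta/2) - \theta \cos(\theta/2) \bigr) w.
\end{align}
This is a form of the classical Rodrigues relation between the sum and the difference of a vector and its rotated image, which Mortari \etal \cite{mortari} used for attitude estimation.

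The coefficient on the right of \eqref{eq:sphere} is the difference of two odd functions with the same slope at zero.
That alone shows it to be $O(\theta^3)$.
For a general group action there is no trigonometric formula, but the parity and the equality of slopes both remain.

\section{Preliminaries}
\label{sec:prelim}

The background on manifolds and Lie groups used here can be found in \cite{lee}.
We largely keep the notation of \cite{eqf}.

Let $\grpG$ be a Lie group with identity $\id$, and fix a norm on its Lie algebra $\gothg$.
For $X \in \grpG$ and $U \in \gothg$, the exponential and adjoint maps satisfy
\begin{align} \label{eq:conjugation}
    X \exp(\Ad_{X^{-1}} U) = \exp(U) X.
\end{align}
As in \cite{eqf}, all actions are smooth right actions.
For an action $\phi : \grpG \times \calM \to \calM$ this means that $\phi(\id, \xi) = \xi$ and $\phi(Y, \phi(X, \xi)) = \phi(XY, \xi)$.
We write $\phi_X := \phi(X, \cdot)$, and $\tD \phi_\xi : \gothg \to \tT_\xi \calM$ for the differential of $\phi(\cdot, \xi)$ at $\id$.

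Suppose that $\phi$ is transitive and $\dim \calM = m$, and fix $\xi^\circ \in \calM$.
Choose a complement $\gothm \subset \gothg$ of $\ker \tD \phi_{\xi^\circ}$ and a linear isomorphism $\cdot^\wedge : \R^m \to \gothm$.
The associated \emph{normal coordinates} $\vartheta : \calU_{\xi^\circ} \to \R^m$ are defined on a neighbourhood of $\xi^\circ$ by
\begin{align} \label{eq:normal}
    \vartheta^{-1}(\varepsilon) = \phi(\exp(\varepsilon^\wedge), \xi^\circ).
\end{align}

The only analytic tool needed is Taylor's theorem with a parameter.
Let $\calN$ be a manifold, and let $r : \gothg \times \calN \to \R^n$ be smooth.
If, for every $z$, the expansion of $r(\cdot, z)$ at zero has no terms of degree at most two, then on each compact set $S \subset \gothg \times \calN$,
\begin{align} \label{eq:taylor}
    |r(V, z)| \leq c_S |V|^3.
\end{align}
Here $6 c_S$ may be taken to be the maximum norm of $\tD_V^3 r$ on the compact set $\{ (sV, z) \mid s \in [0,1], \, (V, z) \in S \}$.

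\section{Problem Description}
\label{sec:problem}

\subsection{Equivariant Outputs}

Let the state space $\calM$ carry a transitive action $\phi$ of $\grpG$.
Let $h : \calM \to \calN$ be a smooth output map, where the manifold $\calN$ is embedded in $\R^n$.
The output is termed \emph{equivariant} when $\grpG$ has an action $\rho$ on $\calN$ with
\begin{align} \label{eq:equivariance}
    \rho(X, h(\xi)) = h(\phi(X, \xi)), \qquad X \in \grpG, \; \xi \in \calM.
\end{align}
The action $\rho$ need not be linear, nor defined outside $\calN$.
Its \emph{infinitesimal action} at $z \in \calN$ is the linear map
\begin{align} \label{eq:J}
    J(z) := \tD_E |_{\id} \, \rho(E, z) : \gothg \to \tT_z \calN \subset \R^n,
\end{align}
which depends smoothly on $z$.

\subsection{Output Residual}

Fix an origin $\xi^\circ \in \calM$.
Given the true state $\xi \in \calM$ and an observer state $\hat{X} \in \grpG$, the state estimate and the \emph{global state error} are
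\begin{align*}
    \hat{\xi} &:= \phi(\hat{X}, \xi^\circ), & e &:= \phi(\hat{X}^{-1}, \xi).
\end{align*}
The true output, the predicted output and the \emph{output residual} are
\begin{align*}
    y &:= h(\xi), & \hat{y} &:= h(\hat{\xi}), & \tilde{y} &:= y - \hat{y}.
\end{align*}
If $e \in \calU_{\xi^\circ}$ has normal coordinates $\varepsilon = \vartheta(e)$, then \eqref{eq:normal} gives
\begin{align} \label{eq:state}
    \xi = \phi(\hat{X}, e) = \phi(\exp(\varepsilon^\wedge) \hat{X}, \xi^\circ).
\end{align}
The problem is to approximate $\tilde{y}$ by applying to $\varepsilon$ a matrix that depends only on the available data $\hat{X}$ and $y$.
The \emph{equivariant output matrix} $C_t^\star \in \R^{n \times m}$ of \cite{eqf} is defined by
\begin{align} \label{eq:Cstar}
    C_t^\star \gamma := \tfrac{1}{2} \bigl( J(y) + J(\hat{y}) \bigr) \Ad_{\hat{X}^{-1}} \gamma^\wedge,
    \qquad \gamma \in \R^m.
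\end{align}

\section{Equivariant Output Linearisation}
\label{sec:main}

The following is \cite[Lemma 5.3]{eqf}, with the uniformity of the remainder made explicit.

\begin{theorem} \label{thm:main}
Let the output be equivariant, and let $\varepsilon = \vartheta(e)$ be the state error in any normal coordinates about $\xi^\circ$.
Then
\begin{align*}
    \tilde{y} = C_t^\star \varepsilon + O(|\varepsilon|^3),
\end{align*}
uniformly for $\hat{X}$ in a compact set and $\varepsilon$ bounded.
\end{theorem}

\begin{proof}
For $V \in \gothg$ and $z \in \calN$, define the smooth functions
\begin{align*}
    z_\pm &:= \rho(\exp(\pm V), z), &
    r(V, z) &:= z_+ - z_- - \bigl( J(z_+) + J(z_-) \bigr) V.
\end{align*}
By \eqref{eq:J}, $z_\pm = z \pm J(z) V + O(|V|^2)$.
Hence $z_+ - z_-$ and $(J(z_+) + J(z_-)) V$ both equal $2 J(z) V + O(|V|^2)$, and $r$ has no constant or linear term in $V$.
Replacing $V$ by $-V$ exchanges $z_+$ and $z_-$, so $r$ is odd in $V$ and has no quadratic term either.
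Thus $r$ satisfies \eqref{eq:taylor}.

Now take $V = \tfrac{1}{2} \Ad_{\hat{X}^{-1}} \varepsilon^\wedge$ and the midpoint $z = \rho(\exp(V), \hat{y})$.
Then $z_- = \hat{y}$ and, by \eqref{eq:equivariance}, \eqref{eq:conjugation} and \eqref{eq:state},
\begin{align} \label{eq:endpoint}
    z_+ = \rho(\exp(2V), \hat{y})
    = h(\phi(\hat{X} \exp(2V), \xi^\circ))
    = h(\phi(\exp(\varepsilon^\wedge) \hat{X}, \xi^\circ))
    = y.
\end{align}
Therefore $\tilde{y} - C_t^\star \varepsilon = r(V, z)$.
For $\hat{X}$ in a compact set and $\varepsilon$ bounded, $(V, z)$ stays in a compact set by continuity and $|V| = O(|\varepsilon|)$, so the result follows from \eqref{eq:taylor}.
\end{proof}

The algebraic identity \eqref{eq:endpoint} and Taylor's theorem are common to this proof and that of \cite{eqf}.
The central step of \cite{eqf}, which shows that the radial derivative of the residual at the true error is $J(y) \Ad_{\hat{X}^{-1}} \varepsilon^\wedge$, is no longer needed, and neither is the reconstruction of the Hessian from it.
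Nor is that step implicit in the estimate for $r$.
The first paragraph of the proof never composes two group elements, and it holds unchanged with $\exp$ replaced by any smooth map $\gothg \to \grpG$ that has the same value and differential at zero.

\begin{remark}
In general, the exponent cannot be raised and the constant cannot be made independent of $\hat{X}$.
Let $\grpG = \calM = \calN$ be the positive reals, with both actions given by multiplication, $h(\xi) = \xi$, $\xi^\circ = 1$ and $\vartheta = \log$.
Then $\hat{y} = \hat{X}$, $y = \exp(\varepsilon) \hat{X}$ and $J(z) = z$, so that
\begin{align*}
    \tilde{y} - C_t^\star \varepsilon
    = \hat{X} \left( \exp(\varepsilon) - 1 - \tfrac{1}{2} (\exp(\varepsilon) + 1) \varepsilon \right)
    = \hat{X} \left( - \tfrac{1}{12} \varepsilon^3 + O(\varepsilon^4) \right).
\end{align*}
\end{remark}

\section{Example Revisited: Single Bearing Estimation}
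\label{sec:example}

In the example of \S\ref{sec:motivation}, the group $\SO(3)$ acts by $\phi(R, \eta) = R^\top \eta$ and $\rho(R, y) = R^\top y$.
The output $h(\eta) = c_m \eta$ is equivariant, and $J(z)[\omega^\times] = z \times \omega$.
Take the first basis vector $\mathbf{e}_1$ as the origin, and use the normal coordinates given by $\varepsilon^\wedge = (0, \varepsilon_1, \varepsilon_2)^\times$ for $|\varepsilon| < \pi$.

For an observer state $\hat{R} \in \SO(3)$, one has $\Ad_{\hat{R}^{-1}} \varepsilon^\wedge = \omega^\times$ with $\omega = \hat{R}^\top (0, \varepsilon_1, \varepsilon_2)^\top$.
This vector has length $|\varepsilon|$ and is orthogonal to $\hat{y} = c_m \hat{R}^\top \mathbf{e}_1$.
By \eqref{eq:endpoint} and \eqref{eq:Cstar},
\begin{align*}
    y &= \exp(-\omega^\times) \hat{y}, &
    C_t^\star \varepsilon &= \tfrac{1}{2} (y + \hat{y}) \times \omega.
\end{align*}
The point $z$ in the proof of Theorem \ref{thm:main} is thus the midpoint of the arc, and $r(V, z)$ is the expression \eqref{eq:sphere}.
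It follows that
\begin{align*}
    |\tilde{y} - C_t^\star \varepsilon|
    = c_m \left( 2 \sin \frac{|\varepsilon|}{2} - |\varepsilon| \cos \frac{|\varepsilon|}{2} \right)
    = c_m \int_0^{|\varepsilon|} \frac{s}{2} \sin \frac{s}{2} \, \mathrm{d}s
    \leq \frac{c_m}{12} |\varepsilon|^3,
\end{align*}
for every $\hat{R}$ and all $|\varepsilon| < \pi$.

\section{Conclusion}
\label{sec:conclusion}

The third-order accuracy of the EqF$^\star$ output approximation comes from the symmetric way in which it treats the true and predicted outputs.
This paper has used that observation for two purposes:
\begin{itemize}
    \item Proving the estimate of \cite{eqf}, for every equivariant output and every choice of normal coordinates, from one first-order expansion and a change of sign.
    \item Expressing the linearisation error for single bearing estimation in closed form.
\end{itemize}
The appendix supplies the state equation that accompanies this output approximation in the filter.

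\appendix
\section{Global Error Dynamics}
\label{sec:dynamics}

For completeness, we prove the two other results from which the EqF is built \cite[Lemmas 5.1 and 5.2]{eqf}.
No novelty is claimed here.
The error is differentiated directly, as in van Goor and Forbes \cite[\S 3]{itereqf}, and the linearisation is that of \cite{eqf}.

Consider a system $\dot{\xi} = f_u(\xi)$ whose input $u$ lies in a vector space $\vecL$.
Suppose that it is equivariant under an input action $\psi$ and has a smooth equivariant lift $\Lambda : \calM \times \vecL \to \gothg$; that is, for all $X$, $\xi$ and $u$,
\begin{align}
    \tD \phi_X f_u(\xi) &= f_{\psi(X, u)}(\phi(X, \xi)), \label{eq:system} \\
    \tD \phi_\xi \Lambda(\xi, u) &= f_u(\xi), \label{eq:lift} \\
    \Lambda(\phi(X, \xi), \psi(X, u)) &= \Ad_{X^{-1}} \Lambda(\xi, u). \label{eq:lift_equivariance}
\end{align}
The observer evolves by $\dot{\hat{X}} = \tD L_{\hat{X}} \Lambda(\hat{\xi}, u) + \tD R_{\hat{X}} \Delta$, where $L$ and $R$ denote left and right translation and $\Delta \in \gothg$ is a correction term.
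Set $u^\circ := \psi(\hat{X}^{-1}, u)$.

\begin{lemma}
Under these assumptions, the global state error satisfies
\begin{align} \label{eq:dynamics}
    \dot{e} = \tD \phi_e \bigl( \Lambda(e, u^\circ) - \Lambda(\xi^\circ, u^\circ) - \Delta \bigr).
\end{align}
Let $\vartheta$ be any chart with $\vartheta(\xi^\circ) = 0$ whose domain contains $e$.
If $\Delta = 0$, then for each $u^\circ$ the coordinates $\varepsilon = \vartheta(e)$ satisfy
\begin{align*}
    \dot{\varepsilon} &= A_t^\circ \varepsilon + O(|\varepsilon|^2), &
    A_t^\circ &:= \tD_e |_{\xi^\circ} \vartheta(e) \cdot \tD \phi_{\xi^\circ}
    \cdot \tD_e |_{\xi^\circ} \Lambda(e, u^\circ) \cdot \tD_\varepsilon |_0 \vartheta^{-1}(\varepsilon).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:lift_equivariance}, $\Ad_{\hat{X}} \Lambda(\hat{\xi}, u) = \Lambda(\xi^\circ, u^\circ)$.
Hence $\dot{\hat{X}}$ is the velocity at $s = 0$ of the curve $\exp(sW) \hat{X}$, where $W := \Lambda(\xi^\circ, u^\circ) + \Delta$.
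Since $\phi((\exp(sW) \hat{X})^{-1}, \xi) = \phi(\exp(-sW), e)$, the chain rule and \eqref{eq:system} give
\begin{align*}
    \dot{e} = \tD \phi_{\hat{X}^{-1}} f_u(\xi) - \tD \phi_e W = f_{u^\circ}(e) - \tD \phi_e W.
\end{align*}
By \eqref{eq:lift}, this is \eqref{eq:dynamics}.

For $\Delta = 0$, it reads $\dot{\varepsilon} = P(\varepsilon) q(\varepsilon)$, where $P := \tD \vartheta \cdot \tD \phi_e$ and $q := \Lambda(e, u^\circ) - \Lambda(\xi^\circ, u^\circ)$ are evaluated at $e = \vartheta^{-1}(\varepsilon)$.
As $q(0) = 0$, this smooth function vanishes at zero and has differential $P(0) \cdot \tD q(0) = A_t^\circ$ there, as required.
\end{proof}

\end{document}
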